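# White Noise Is the Wrong Query: A Stretched-Exponential Gap in Extracting Wide, Deep Max-Pooled Networks near a Shared Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A student that shares its teacher's initialization can copy the teacher by imitating it on noise, but the effect is much weaker in convolutional networks. We study this boundary for ReLU networks of any depth with unpadded 3×3 convolutions, 2×2 max pooling, and one dense hidden layer.

At He initialization with widths at least $4^l$, we prove that about half of the channels following the $l$-th pooling stage fire on white noise with probability doubly exponentially small in $l$. We then give an attack that recovers a generic teacher exactly, at any depth, from exact real outputs. For equal widths it uses $O(p)$ queries times the logarithm of a condition number, where $p$ is the number of parameters. The attack needs a *key*, a list of corner patterns that drive each channel to both signs and whose features span each layer. It also needs the dense layer to be no wider than its input.

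A wide random initialization with polylogarithmically many input channels supplies such a key. Together, these results give a family of networks in which, near the initialization, $\exp(p^{\Omega(1)})$ white-noise answers do not depend on almost three quarters of the weights, while $O(p\log^3p)$ chosen queries determine the whole network.

**Keywords:** Data-free distillation; subliminal learning; model extraction; max pooling; convolutional networks; query complexity.

## 1 Introduction

Distillation on noise can transmit what a model has memorized. Cloud et al. [7] found that a student with the teacher's initialization learns from untrained auxiliary logits on random images. Agarwal [1] showed that this channel also carries private records and backdoors, and explained it as transport of the teacher's parameter displacement. For a linearized network with one hidden layer of full row rank, the only hidden-layer directions lost are neuron rescalings. In the fully connected experiments of [1], the transported fraction tracks the number of scalar answers per parameter.

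Convolutional networks did not follow this pattern. In the max-pooled network of [1], 47% of the units feeding the read-out were nearly constant on Gaussian noise, and the auxiliary channel carried no detectable membership signal. That paper leaves open whether better queries would restore the channel. The answer determines whether pooling protects a private model or only defeats one attack.

**Findings.** We prove that white noise fails and that other queries succeed, for the architecture of §3.

1. *Max pooling freezes white noise.* At He initialization with widths at least $4^l$, almost every channel after stage $l$ keeps one sign on all but an $\exp(-2^{\gamma l})$ fraction of noise images, where $\gamma>0$ is an absolute constant. About half keep the negative sign (Theorem 1).
2. *Corner queries recover the teacher at any depth.* Suppose the attacker has a valid key and exact answers, the teacher is generic, and its dense layer is no wider than its input. Then all layers can be recovered up to channel permutations and rescalings. The running time is polynomial in the size of the network and the logarithm of a condition number. One auxiliary logit suffices for the hidden layers, and no linearization is used (Theorem 2).
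3. *Ordinary distillation works on the right queries.* For a generic base with such a key and dense layer, one output, and $d$ hidden channels, there are $p-d$ fixed images on which gradient flow recovers every sufficiently close teacher up to rescaling (Corollary 1).
4. *The gap is stretched-exponential.* Wide random initializations with polylogarithmically many input channels have keys (Proposition 1). This gives the separation between $\exp(p^{\Omega(1)})$ and $O(p\log^3p)$ queries (Theorem 3).

**Theory.** The lower bound must show that a *maximum* of overlapping, dependent features loses variance at every stage. The Gaussian Poincaré inequality gives no strict loss. We obtain one from the point symmetry of the pooling window and the finite range of the dependence.

The attack uses the fact that the corner of an image reaches the output through only one position in each layer. Patterns of increasing amplitude hold the gates on this path fixed. Along a ray, the deep network then reduces to a sum of ReLUs from one chosen layer.

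## 2 Related Work

**Subliminal learning.** Li et al. [13] give a kernel account of the effect found in [7] and describe Gaussian noise as a broadband probe. Brockers et al. [2] use spatially correlated noise for convolutional students, because independent pixels excite them poorly. Agarwal [1] attributes the failure to max pooling. Theorem 1 proves an asymptotic form of that explanation.

**Signal propagation.** The arc-cosine kernel [6] makes representations in a fully connected ReLU network align at a polynomial rate in depth [11]. Closest to Theorem 1 is the initial guessing bias of Francazi et al. [9]. Their infinite-width analysis of multilayer perceptrons shows that max pooling and depth amplify an untrained network's preference for one class. We treat finite width, shared weights and overlapping patches. We obtain geometric decay together with the tail bounds that a query lower bound requires.

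**Model extraction.** Locating the kinks of a piecewise linear function, and recovering layers one at a time, are established techniques [3, 4, 15, 17]. We use both. Daniely and Granot [8] prove polynomial-time exact extraction for two-layer networks and a class of three-layer networks, with logarithmic dependence on a regularity parameter. Recent attacks treat convolutional networks [19], including max pooling [5, 14]. We know of no earlier proof of correctness and polynomial complexity for max-pooled networks of unbounded depth.

**Identifiability.** Whether a ReLU network's function determines its parameters has been studied locally [18] and globally [10]. Our positive results also construct the queries and an efficient decoder.

## 3 Problem Setting and Threat Model

**Architecture.** An image $x=h^0$ is a square array of side $n_0=5\cdot2^L-2$ with entries in $\mathbb R^{k_0}$, where $L\ge1$. With $\sigma$ the ReLU, set

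$$u^l(v)=\sum_{o\in\{0,1,2\}^2}W^l_o\,h^{l-1}(v+o)+b^l\in\mathbb R^{k_l},\qquad h^l(q)=\max_{e\in\{0,1\}^2}\sigma\big(u^l(2q+e)\big).$$

The maximum is taken channel by channel. We call $v$ a *position* of layer $l$, $q$ a *site* of level $l$, and $o$ a *tap*. Coordinates are (row, column), with $0=(0,0)$ at the top left.

The array $h^L$ is 3×3, so layer $L+1$ has one position and is a dense layer. The released output is $g=B\sigma(u^{L+1})+\beta\in\mathbb R^m$. It may consist of class logits or of untrained auxiliary logits.

Let $p$ be the number of parameters, $k=\max_lk_l$, and $d=k_1+\dots+k_{L+1}$. A *rescaling* multiplies the incoming parameters of each hidden channel by a positive number and divides its outgoing weights by that number. Rescalings and channel permutations preserve $g$.

Site $q$ of level $l$ depends only on its *field*, the pixels $2^lq+[0,3\cdot2^l-2)^2$. We say that it *sees* these pixels. A position sees what its nine input sites see.

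**Parties and adversary knowledge.** A provider derives a private teacher $\theta_T$ from a public base $\theta_0$. The adversary knows the architecture and $\theta_0$, holds no data, and receives the exact value $g(x;\theta_T)$ for each submitted image. Running time counts real arithmetic operations and comparisons.

**White noise.** A white-noise distribution $Q$ has independent entries distributed as $\psi(\zeta)$, where $\zeta\sim\mathcal N(0,1)$ and $\psi\not\equiv0$ is Lipschitz. This includes the centered Gaussian, shifted Gaussian and uniform queries of [1].

**Initialization.** In *He initialization* [12], biases vanish and the entries of $W^l$ are independent $\mathcal N(0,2/(9k_{l-1}))$. We take the entries of $B$ to be independent $\mathcal N(0,1/k_{L+1})$.

**Standard tools.** We use four inequalities. The first three are in [20] and the last is from [16].

- *Gaussian concentration.* A 1-Lipschitz function $f$ of a standard Gaussian vector has $\|f-\mathbb Ef\|_{L^r}\le C\sqrt r$ and $\Pr(|f-\mathbb Ef|\ge t)\le2e^{-ct^2}$.
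- *Bernstein.* An average of $n$ independent copies of a variable with bounded sub-exponential norm deviates from its mean by $\eta\le1$ with probability at most $2e^{-cn\eta^2}$.
- *Sudakov.* If $M$ vectors $a_i$ are pairwise at distance at least $\eta$, then $\mathbb E\max_i\langle a_i,\zeta\rangle\ge c\eta\sqrt{\log M}$ for a standard Gaussian vector $\zeta$.
- *Powers–Størmer.* For positive semidefinite matrices, $\|\Gamma^{1/2}-\bar\Gamma^{1/2}\|_F^2$ is at most the trace norm of $\Gamma-\bar\Gamma$.

## 4 Theory: Max Pooling Freezes White Noise

### 4.1 Setting

For fixed weights, the law of $u^{l+1}_j(v)$ under $Q$ does not depend on $v$. Call channel $j$ of layer $l+1$ *silent* if

$$Q\big[u^{l+1}_j(v)\ge0\big]<\exp(-2^{\gamma l}).$$

Call it *stuck* if it is silent or the same inequality holds for $-u^{l+1}_j$.

**Theorem 1 (Freezing).** *There are an absolute constant $\gamma>0$ and a constant $C=C(\psi)$ with the following property. Let $1\le l\le L$ and $k_1,\dots,k_l\ge4^l$. At He initialization, each channel of layer $l+1$ is stuck with probability at least $1-C2^{-\gamma l}$. Given which channels of that layer are stuck, they are silent independently with probability $1/2$.*

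There is no condition on $k_0$, so the theorem covers grayscale images.

In this section $\|\cdot\|$ is the root-mean-square norm of a vector, and inner products of features are normalized accordingly. For an array, $|h|^2=\sum_q\|h(q)\|^2$. The *patch* at $v$ is $H(v)=(h(v+o))_o$. Given the patches, a channel of the next layer has pre-activations $\sqrt2\,G(H(v))$, where $G$ is a centered Gaussian linear functional with $\mathbb EG(a)^2=\|a\|^2$. We extend the noise to all of $\mathbb Z^2$ when convenient. Constants $C$ may depend on $\psi$.

### 4.2 A stage contracts perturbations

**Lemma 1.** *Let $T$ be one random convolution–pooling stage, and let $\lambda_0^2=575/576$. For fixed arrays $h,\tilde h$ of side $2n+2$,*

$$\mathbb E|Th-T\tilde h|^2\le\lambda_0^2\,|h-\tilde h|^2.$$

*Proof.* By Minkowski's inequality, it suffices to bound the mean square of the derivative at almost every point of the segment from $h$ to $\tilde h$. Let $a_v$ be the patches of $\tilde h-h$.

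In one channel and one pooling window, the derivative is $\sqrt2\,G(a_{v^*})$ if the maximum is positive, where $v^*$ is a maximizer. Otherwise it is zero. A positive maximizer for $G$ differs from a positive maximizer for $-G$. Averaging over this sign change bounds the mean square by

$$\sum_v\|a_v\|^2-2\,\mathbb E\min_vG(a_v)^2\ \le\ \sum_v\|a_v\|^2-\tfrac1{64}\min_v\|a_v\|^2.$$

The inequality holds because $|G(a_v)|\ge\|a_v\|/8$ for all four $v$ with probability at least $1/2$.

All four patches of window $q$ contain the sites $2q+\{1,2\}^2$. Hence $\min_v\|a_v\|^2$ is at least $1/9$ of the sum of the squared differences at these sites.

Now sum over windows. Each interior site lies in exactly one such block and in at most nine patches, so its coefficient is at most $1-1/576$. Each boundary site lies in at most three patches, so its coefficient is at most $1/3$. ∎

Fix an absolute constant $\lambda\in(\lambda_0,1)$. Pass two independent noise images through the same random network, and keep a 4×4 block of level-$l$ sites from each.

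**Lemma 2.** *Suppose $k_1,\dots,k_l\ge4^l$, and let $\varphi$ be a function of these two blocks that is 1-Lipschitz for $|\cdot|$. Over weights and noise jointly,*

$$\|\varphi-\mathbb E\varphi\|_{L^r}\le C\sqrt r\,\lambda^l\qquad(2\le r\le c4^l).$$

*Proof.* Let $h^i$ denote the pair of level-$i$ blocks on which $\varphi$ depends. By Lemma 1, the function $\Psi_i(h)=\mathbb E[\varphi\mid h^i=h]$ is $\lambda_0^{l-i}$-Lipschitz.

Write $W^i=\sqrt{2/(9k_{i-1})}\,Z$ with $Z$ standard Gaussian. Given $h^{i-1}$, the map $Z\mapsto h^i$ has Lipschitz constant at most

$$\sqrt{2/k_i}\,|h^{i-1}|\le\sqrt2\cdot2^{-l}|h^{i-1}|.$$

Gaussian concentration and Lemma 1 with $\tilde h=0$ therefore give

$$\big\||h^i|\big\|_{L^r}\le(\lambda_0+C\sqrt r\,2^{-l})\,\big\||h^{i-1}|\big\|_{L^r}\le\lambda\,\big\||h^{i-1}|\big\|_{L^r},$$

provided $c$ is small. The input blocks have $O(4^l)$ pixels, so $\||h^i|\|_{L^r}\le C2^l\lambda^i$.

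A second application of Gaussian concentration yields

$$\|\Psi_i(h^i)-\Psi_{i-1}(h^{i-1})\|_{L^r}\le C\sqrt r\,\lambda_0^{l-i}\lambda^{i-1},\qquad\|\Psi_0(h^0)-\mathbb E\varphi\|_{L^r}\le C\sqrt r\,\lambda_0^l.$$

Sum these bounds over $i$. ∎

### 4.3 The maximum loses variance

Let primes refer to the second image, and define

$$a_l=\mathbb E\|h^l(q)\|^2,\qquad\nu_l=\tfrac12\mathbb E\|h^l(q)-h'^{\,l}(q)\|^2.$$

If $\mu$ is the mean of $h^l(q)$ given the weights, then $a_l-\nu_l=\mathbb E\|\mu\|^2\ge0$. Keeping only one position of a window shows that $a_{l+1}\ge a_l\ge a_0>0$.

**Lemma 3.** *If $k_1,\dots,k_l\ge4^l$, then $\sqrt{\nu_l/a_l}\le C\lambda^{l/2}$.*

*Proof.* We prove a one-step inequality at every sufficiently large level $l$ that satisfies the hypothesis. Write $a=a_l$ and $\nu=\nu_l$.

*Step 1: replace the Gram matrix by its mean.* Let $\Gamma$ be the Gram matrix of the eight patches in the two blocks. Each entry is a combination of squares of 1-Lipschitz functions whose second moments are $O(a)$. Lemma 2 with $r=2$ gives $\mathbb E|\Gamma_{ij}-\mathbb E\Gamma_{ij}|\le C\lambda^la$.

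Let $(Y_e,Y'_e)_{e\in\{0,1\}^2}$ be centered Gaussian with covariance $\mathbb E\Gamma$. Put $f=\max(0,\max_eY_e)$, and define $f'$ likewise. Couple this vector to the true pre-activations through the square roots of $\Gamma$ and $\mathbb E\Gamma$. Powers–Størmer gives

$$\Big|\sqrt{a_{l+1}}-\sqrt{2\mathbb Ef^2}\Big|+\Big|\sqrt{\nu_{l+1}}-\sqrt{\mathbb E(f-f')^2}\Big|\le C\lambda^{l/2}\sqrt a.\tag{1}$$

*Step 2: opposite positions are not too correlated.* Define $R(r)=\mathbb E\langle h^l(0)-\mu,\,h^l(r)-\mu\rangle$. By stationarity we may write $Y_e=S+X_e$ and $Y'_e=S+X'_e$. Here $S,X,X'$ are independent and Gaussian, $\operatorname{Var}S=a-\nu$, and both $X$ and $X'$ have covariance $R(e-e')$.

For $r=(1,\pm1)$, sites $0$ and $3r$ have disjoint fields. The triangle inequality gives

$$2\nu=\mathbb E\|h^l(0)-h^l(3r)\|^2\le18\,(\nu-R(r)),$$

so $R(r)\le8\nu/9$.

Write $X_e=\xi_e\cdot\zeta$ with $\zeta$ standard Gaussian, and let $\bar e=(1,1)-e$. Each $\xi_e$ has squared Euclidean length $\nu$. Each midpoint $(\xi_e+\xi_{\bar e})/2$ has squared length at most $17\nu/18$.

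*Step 3: a strict Poincaré inequality.* Condition on $S$, and let $\pi=\Pr(f>0\mid S)$. The gradient of $f$ in $\zeta$ is the maximizing $\xi_e$ when $f>0$, and is zero otherwise. Thus $\mathbb E|\nabla f|^2=\nu\pi$.

Since $R$ is even, $e$ and $\bar e$ are equally likely to be the positive maximizer, with ties split evenly. So $\mathbb E\nabla f$ is $\pi$ times a convex combination of the two midpoints, and $|\mathbb E\nabla f|^2\le\frac{17}{18}\nu\pi$.

Let $c_n$ be the squared norm of the degree-$n$ Hermite component of $f$. Then

$$\operatorname{Var}(f\mid S)=\sum_{n\ge1}c_n\le\tfrac12\Big(\sum_{n\ge1}nc_n+c_1\Big)=\tfrac12\big(\mathbb E|\nabla f|^2+|\mathbb E\nabla f|^2\big)\le\tfrac{35}{36}\nu\pi.$$

Consequently $\mathbb E(f-f')^2\le\frac{35}{18}\nu\Pr(f>0)$.

*Step 4: normalize.* Now regard $f$ as a function of a standard Gaussian vector $\zeta$ that also generates $S$. It is nonnegative, convex and positively homogeneous, and $|\nabla f|^2=a$ almost everywhere on $\{f>0\}$. Gaussian integration by parts gives

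$$\mathbb Ef^2=\mathbb E[f\,\zeta\cdot\nabla f]\ge\mathbb E|\nabla f|^2=a\Pr(f>0).$$

The omitted term is $\mathbb E[f\Delta f]\ge0$; the computation is justified by mollifying $f$. Therefore

$$\mathbb E(f-f')^2\le\tfrac{35}{36}\,(\nu/a)\cdot2\mathbb Ef^2.$$

Combining this with (1) and $a_{l+1}\ge a$, we obtain

$$\sqrt{\nu_{l+1}/a_{l+1}}\le\sqrt{35/36}\,\sqrt{\nu_l/a_l}+C\lambda^{l/2}.$$

The width hypothesis at one level implies it at all lower levels. Iterate from a fixed large level, where the ratio is at most 1, and use $35/36<\lambda$. ∎

### 4.4 From collapse to silence

*Proof of Theorem 1.* Define $\gamma$ by $2^\gamma=\lambda^{-1/8}$, and put $\tau=2^{2\gamma l}$. We may assume that $l$ is large.

Let $H,H'$ be level-$l$ patches from the two images. By Lemma 3, Lemma 2 with $r=\tau$, and Markov's inequality,

$$\|H-H'\|\le C\lambda^{l/2}\sqrt{a_l}\quad\text{and}\quad\|H\|\ge\tfrac12\sqrt{a_l},$$

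except with probability $2e^{-\tau}$.

Let $u,u'$ be the resulting pre-activations of a fixed channel. Its filter is independent of the patches. Hence, for $\eta=C\lambda^{l/2}\sqrt{\tau a_l}$ with $C$ large,

$$\Pr(|u-u'|>\eta)\le4e^{-\tau},\qquad\Pr(|u|\le2\eta)\le C\lambda^{3l/8}.\tag{2}$$

Outside a set of weights of probability $4e^{-\tau/2}$, the conditional probability of $|u-u'|>\eta$ is at most $e^{-\tau/2}$. For such weights, a conditional median $M$ of $u$ satisfies $Q(|u-M|>\eta)\le2e^{-\tau/2}$.

If $|M|\le\eta$, then $Q(|u|\le2\eta)\ge1/2$. By (2), this occurs for a set of weights of probability at most $C\lambda^{3l/8}$. If $|M|>\eta$, the channel is stuck, because $2e^{-\tau/2}<\exp(-2^{\gamma l})$.

Finally, negating any filter of layer $l+1$ preserves the law of the weights and the set of stuck channels in that layer. It exchanges the two ways in which that channel can be stuck. ∎

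## 5 Theory: Corner Queries Recover the Teacher

### 5.1 Keys

From now on the weights need not be random, and biases are allowed. A bar denotes the network with its biases set to zero.

The four *corners* are the taps $\kappa\in\{0,2\}^2$. A *stamp of level $l$ at corner $\kappa$* is a pattern with rational entries in $[-1,1]$, supported on the square of side $2^l$ in corner $\kappa$ of a site's field. It can be placed at any site of level $l$. Its *feature* $\bar h(x)\in\mathbb R^{k_l}$ is the bias-free value of that site when the rest of the image is zero.

The formula for the fields gives the following fact.

> **Visibility.** A top-left stamp at site $q$ is seen only by sites of that level lying weakly above and weakly to the left of $q$. The analogous statement holds for each other corner.

The *response* of channel $i$ of layer $l$ to a stamp $x$ of level $l-1$ at corner $\kappa$ is $W^l_{\kappa,i}\cdot\bar h(x)$.

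**Definition 1 (Key).** A *valid key* for a network consists of the following stamps.

- **(K1)** For each layer $1\le l\le L+1$, channel $j$ and corner $\kappa$: stamps $x^+_{l,j,\kappa}$ and $x^-_{l,j,\kappa}$ of level $l-1$ at corner $\kappa$, to which channel $j$ responds positively and negatively, respectively.
- **(K2)** For each level $0\le l\le L$ and each $\kappa\in\{(0,0),(2,2)\}$: a list of $k_l$ stamps at corner $\kappa$ whose features form a basis of $\mathbb R^{k_l}$.

Validity is an open condition on the weights and does not involve the biases or the head. The adversary looks for a key on the public base, which costs no queries. The attack uses the base in no other way.

Call a network *generic* if its weights, including $B$, are algebraically independent over the field generated by its biases. For any fixed biases, Lebesgue-almost all weights are generic.

Its *margin* $\delta$ is the minimum of 1 and the following numbers.

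- **(M1)** The absolute responses of all channels to the (K1) stamps of their layer.
- **(M2)** The gaps $|\alpha'_i/\alpha_i-\alpha'_{i'}/\alpha_{i'}|$ for $i\ne i'$, where $\alpha,\alpha'$ are the response vectors of two (K1) stamps of one layer at different corners.
- **(M3)** Only if some bias is nonzero: the least singular values of the bases in (K2), and the nonzero gaps between the five candidates (zero and four pre-activations) in each maximum used to compute the feature of a (K1) stamp.

A generic network with a valid key has $\delta>0$. Indeed, (K1) forces the features of its stamps to be nonzero. The quantities in (M1) and (M2) are then values of nonzero rational functions of that layer's weights, with coefficients determined by lower layers.

Put $\Lambda=(10k\max(1,\|\theta_T\|_\infty))^{L+1}$. By induction on the layer, every pre-activation satisfies

$$|u(x)-\bar u(x)|\le\Lambda,\qquad|\bar u(x)-\bar u(x')|\le\Lambda\|x-x'\|_\infty.\tag{3}$$

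**Theorem 2 (Exact recovery at any depth).** *Let the teacher be generic, with $k_{L+1}\le9k_L$. Given a key valid for the teacher and an integer $A\ge100k\Lambda/\delta$, a deterministic algorithm recovers all hidden layers and the released head, up to channel permutations and rescalings. It makes*

$$O\Big(p+\log A\sum_{l=1}^{L+1}k_l^2\Big)$$

*queries, all rational, and runs in time polynomial in $p$, $n_0$ and $\log A$.*

For equal hidden widths, the query bound is $O(p\log A)$.

### 5.2 Isolating one layer

Fix a layer $l$ and a channel $j$. A *probe* $\omega$ is a bottom-right (K2) stamp of level $l-1$, placed at one of the six sites $\{1,2\}\times\{0,1,2\}$. We also allow $\omega=0$.

The query $X(t,\omega)$ is the sum of the patterns in the table. There $j_l=j$, and $j_s=1$ for $s>l$.

| Role | Stamp | Site | Amplitude |
|---|---|---|---|
| Probe | $\omega$ | as above | $A$ |
| Offset | $x^-_{l,j,(0,2)}$ | $(0,2)$ of level $l-1$ | $A^3$ |
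| Dial | $x^+_{l,j,(0,0)}$ | $(0,0)$ of level $l-1$ | $t$ |
| Suppressors, for $l\le s\le L$ and $e\in\{0,1\}^2\setminus\{0\}$ | $x^-_{s,j_s,2e}$ | $3e$ of level $s-1$ | $A^{5+2(s-l)}$ |
| Openers, for $l<s\le L+1$ | $x^+_{s,1,(2,2)}$ | $(2,2)$ of level $s-1$ | $A^{4+2(s-l)}$ |

Let $\alpha_i$ and $\alpha'_i$ be the responses of channel $i$ to the dial and offset stamps. Let $w_i\in\mathbb R^{6k_{l-1}}$ consist of the two bottom rows of taps of its filter. Let $D_\omega$ be the change in the teacher's features at the six probe sites when the zero image is replaced by $A\omega$.

Let $V$ be the set of channels of layer $l$ that respond negatively to all three suppressors of that layer. For $l=L+1$, let $V$ contain all channels. In both cases $j\in V$.

**Lemma 4 (Isolation).** *For $A-1\le t\le A^4+3$,*

$$g(X(t,\omega))=c(\omega)+\sum_{i\in V}y_i\,\sigma\big(\alpha_it+\rho_i+w_i\cdot D_\omega\big).\tag{4}$$

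*Here $y_i\in\mathbb R^m$ and $\rho_i$ do not depend on $t$ or $\omega$, and $|\rho_i-A^3\alpha'_i|\le\Lambda$. Each entry of $y_i$ is a nonzero rational polynomial in the weights above layer $l$. The vectors $D_\omega$, $\omega\ne0$, form a basis of $\mathbb R^{6k_{l-1}}$.*

*Proof.* *The dial has one route.* It occupies the top-left square of side $2^{l-1}$ of the image. Only site $0$ sees it at each level from $l-1$ on, and only position $0$ sees it in each layer from $l$ on. We therefore follow the top-left pooling window.

*The gates on this route are fixed.* Consider a layer $s\ge l$. By visibility, its top-left window sees no suppressor or opener of a later layer. Among the suppressors of layer $s$, position $0$ sees none. Each position $e\ne0$ sees only its own, and only through tap $2e$.

Suppose this suppressor has amplitude $A^{a+1}$. All weaker patterns together have sup norm at most $4A^a$. By (3), the pre-activation at $e$ is within $5\Lambda A^a$ of $A^{a+1}$ times the response. That leading term has magnitude at least $\delta A^{a+1}\ge100\Lambda A^a$. The pre-activation at position $0$ has magnitude at most $5\Lambda A^a$.

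So each channel falls into one of two cases, independently of $t$ and $\omega$:

- Some suppressor has positive response. Then the pooled value comes from a position $e\ne0$ and does not depend on $t$.
- All three responses are negative. Then the pooled value is $\sigma(u^s_i(0))$.

For $s>l$, the same comparison shows that $u^s_i(0)$ has the sign of its response to the opener. This also applies to the dense layer. Each channel above layer $l$ therefore either passes $u^s_i(0)$ on unchanged or outputs a value independent of $t$. Channel 1 is of the first kind.

Let $S_s$ be the diagonal 0–1 matrix marking the channels of the first kind. Then $g=c(\omega)+\sum_{i\in V}y_i\,\sigma(u^l_i(0))$, where $y_i$ is column $i$ of

$$B\,S_{L+1}W^{L+1}_{0}\cdots S_{l+1}W^{l+1}_{0}.$$

For $l=L+1$ this product is $B$. The path through channel 1 of each layer shows that each entry is a nonzero polynomial.

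*The pre-activations at layer $l$.* Among the nine taps of position $0$, the dial affects only $(0,0)$ and the offset affects only $(0,2)$. The probe affects only the two bottom rows. Their contributions therefore add.

The feature at tap $(0,0)$ is affine in $t$ for $t\ge2\Lambda/\delta$, with the bias-free feature as its slope. Without biases this is homogeneity. With biases, argue by induction on the layer. The candidates in a maximum are affine, with intercepts at most $\Lambda$ in magnitude. By (M3), any two slopes are equal or differ by at least $\delta$, so no crossing occurs beyond $2\Lambda/\delta$. This proves (4), and the bound on $\rho_i$ follows from (3).

*The probes span.* A probe at site $o$ affects only sites $o'\ge o$, so the matrix of the $D_\omega$ is block triangular. Without biases, each diagonal block is $A$ times a (K2) basis matrix. With biases, it differs from that matrix by at most $2k\Lambda<A\delta$ in operator norm. Every diagonal block is therefore invertible. ∎

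### 5.3 The attack

*Proof of Theorem 2.* Suppose the layers below $l$ are known up to permutation and rescaling. The attacker can then compute their features in its own coordinates, and it will express the next filters in those coordinates. Steps 1–3 use only the first output.

*Step 1: find the kinks.* Fix $j$. The $i$-th term of (4) has its kink at

$$t_i(\omega)=-(\rho_i+w_i\cdot D_\omega)/\alpha_i.$$

Put $r_i=-\alpha'_i/\alpha_i$. By (3) and (M1),

$$|t_i(\omega)-A^3r_i|\le(A+3)\Lambda/\delta\le A^2/50,\qquad100/A\le|r_i|\le A/100.$$

Hence the kinks with $r_i>0$ lie in $[99A^2,A^4/50]$, and the others lie at negative $t$. By (M2), any two are more than $99A^2$ apart. Channel $j$ has $r_j>0$, so its kink is present.

Take $\omega=0$. Three queries at $t-1,t,t+1$ decide whether $(t-1,t+1)$ contains a kink, and give the slope if it does not. If it does, use $t+2$ instead.

The slopes at two such integers differ by the sum of the jumps $y_{i,1}|\alpha_i|$ between them. A nonempty sum of these jumps is a nonzero polynomial in the weights, so it does not vanish. Equal slopes therefore certify that there is no kink in between.

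Bisection on $[A,A^4]$ now isolates all kinks in intervals of length at most $A$, using $O(k_l\log A)$ queries. Repeat this for every $j$. Every channel is found at least once.

*Step 2: read six taps.* Let $T$ be an endpoint of the interval containing kink $i$. For every probe, this is the only kink in $[T-A^2,T+A^2]$. Two queries at each end determine two lines, which intersect at $t_i(\omega)$. Each probe thus costs four queries and reveals

$$t_i(0)-t_i(\omega)=(w_i/\alpha_i)\cdot D_\omega.\tag{5}$$

First measure (5) for two fixed probes $\omega_1,\omega_2$. The ratio $(w_i\cdot D_{\omega_1})/(w_i\cdot D_{\omega_2})$ does not depend on $j$. It is well defined and differs between channels, by genericity and the linear independence of the two vectors. Use it to discard duplicates.

For each of the $k_l$ remaining kinks, measure (5) for all probes and solve for $w_i/\alpha_i$. This step uses $O(k_l^2+k_lk_{l-1})$ queries.

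*Step 3: complete the filter.* The architecture is invariant under rotation by 180°. Repeating Steps 1 and 2 from the opposite corner gives the two top rows of each filter, up to a nonzero factor.

The middle rows of different channels are not proportional, by genericity. They therefore match the two lists and fix the relative factors. We now know the whole filter $W^l_i/\alpha_i$. The equation $u^l_i(0)=0$ at the image $X(t_i(0),0)$ gives $b^l_i/\alpha_i$.

*Step 4: find the sign when $l\le L$.* The kink was observed, so $i\in V$, and channel $i$ responds negatively to the suppressors used when it was found. The attacker computes the response of $W^l_i/\alpha_i$ to one of them and learns the sign of $\alpha_i$. It outputs $(W^l_i,b^l_i)/|\alpha_i|$, a positive rescaling of the true channel.

*Step 5: the dense layer and the head.* For $l=L+1$, the attacker knows the functions $\tilde u_i=u^{L+1}_i/\alpha_i$. It also knows the slope jumps $c_i=B_{:,i}|\alpha_i|\in\mathbb R^m$. With $s_i=\operatorname{sign}\alpha_i$,

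$$g-\tfrac12\sum_ic_i|\tilde u_i|=\beta+\tfrac12\sum_ic_is_i\tilde u_i.$$

The right side is affine in $h^L$. Query the zero image and, at amplitude $A$, each bottom-right (K2) stamp at each of the nine sites. By the triangular argument of Lemma 4, these queries determine the affine function.

The dense filters are linearly independent, because they are generic and $k_{L+1}\le9k_L$. The linear part therefore determines all $s_i$, and the constant term then gives $\beta$.

Summing the query counts over the layers gives the stated bound. All other work consists of evaluating known layers, making comparisons and solving linear systems. ∎

When all logits are released, the recovered model agrees with the teacher on every input. In particular, it has every memorized label and every backdoor of the teacher. When only an auxiliary logit is released, the attack recovers the hidden layers and that logit, but not the class head.

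### 5.4 The channel's blind spots

**Corollary 1 (Transport from $p-d$ queries).** *Let $m=1$ and $k_{L+1}\le9k_L$. The network may have biases or be bias-free; in the latter case $p$ counts only weights. Suppose $\theta_0$ has a valid key and its $p$ coordinates are algebraically independent over $\mathbb Q$. Then $p-d$ images can be computed from $\theta_0$ and the key such that:*

1. *the null space of their Jacobian at $\theta_0$ consists exactly of the $d$-dimensional space of rescaling directions;*
2. *for every teacher sufficiently close to $\theta_0$, gradient flow on the squared imitation loss, started at $\theta_0$, converges to a rescaling of the teacher.*

*No smaller set of images has the first property.*

*Proof.* Run the attack on $\theta_0$ itself. Each query is rational, so its answer agrees near $\theta_0$ with a rational polynomial in $\theta$. Indeed, by induction on the layer, two candidates in a maximum are either the same polynomial or have different values at $\theta_0$. Let $\Phi(\theta)$ be the vector of these answers.

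With the comparisons resolved as in this run, the output of the attack is a rational function $R$ of the answers, with rational coefficients. Up to a fixed permutation, $R(\Phi(\theta_0))$ is a rescaling of $\theta_0$ whose factors are rational functions of $\theta_0$. Algebraic independence makes this an identity near $\theta_0$.

Differentiating the identity shows that $D\Phi(\theta_0)\xi=0$ only if $\xi$ is a rescaling direction. The converse holds because rescalings preserve $g$. The $d$ rescaling directions are independent, as one sees layer by layer from the nonzero filters. So the rank is $p-d$. Keep $p-d$ images with independent gradients; fewer images cannot attain this rank.

Their answer map $\Phi_0$ is a submersion near $\theta_0$. In a suitable neighborhood its fibers are connected $d$-dimensional manifolds. Rescaling orbits are relatively open in these fibers, so each fiber lies in one orbit.

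On a small ball in this neighborhood, the singular values of $D\Phi_0$ lie between two positive constants. While the flow stays in the ball, its residual decays exponentially and its length is $O(\|\Phi_0(\theta_T)-\Phi_0(\theta_0)\|_2)$. For a sufficiently close teacher it never leaves the ball, and it converges to a point in the teacher's fiber. ∎

## 6 Results: The Gap between Noise and Chosen Queries

### 6.1 Random initializations have keys

**Proposition 1.** *There is an absolute constant $C$ with the following property. Suppose $k\ge2$, $k_0\ge CL^2\log(kL)$ and $k_1,\dots,k_L\ge CL^8\log(kL)$. With probability at least $1-1/(kL)$, a He-initialized network has a valid key whose stamps each have one nonzero pixel, with $\log(1/\delta)=O(L^2\log(kL))$.*

*Proof.* Put a pixel $x\in[-1,1]^{k_0}$ in the extreme corner $\kappa$ of a field. Within that field, one position per layer sees it, and only through tap $\kappa$. Its feature is therefore

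$$F_l(x)=\sigma\big(W^l_\kappa\cdots\sigma(W^1_\kappa x)\big).$$

Let $M=\lceil(kL)^{C_1L^2}\rceil$ with $C_1$ large. Random sign vectors and Hoeffding's inequality give $M$ *candidates* in $\{\pm1\}^{k_0}$ with pairwise cosines in $[-\frac12,\frac12]$. Fix them before drawing the weights.

*The candidates stay separated.* At infinite width, a layer maps the cosine of an angle $\vartheta$ to $\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi$ [6]. In terms of $z=1-\cos\vartheta$, this is an increasing map whose value is at least $z-C_2z^{3/2}$.

Fix a small constant $a\le1/2$ with $C_2\sqrt a\le1/4$. By Bernstein's inequality and a union bound, the finite-width error is at most $a/(2(L+1)^3)$ for all pairs, corners and layers. On the same event, the root-mean-square norms of all candidate features lie in $[4^{-L},1]$. Since

$$\frac1{(l+1)^2}-\frac1{(l+2)^2}\ge\frac3{4(l+1)^3},$$

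induction gives $z\ge a/(l+1)^2$ at every level $l\le L$.

*(K1).* The normalized features are thus pairwise at distance at least $c/L$. By Sudakov's inequality and Gaussian concentration, a fresh Gaussian row misses a given sign on them with probability at most $2\exp(-c\log M/L^2)$. A union bound over channels, corners and signs gives (K1), with stamps drawn from the candidates.

*(K2).* On a segment between two candidates, $F_{l-1}$ has at most $(k+1)^L$ affine pieces. Suppose it vanishes nowhere on the segment. The endpoint values of each piece make an angle of at most $2\pi/3$, by the choice of candidates if $l=1$ and by nonnegativity otherwise.

A Gaussian row is therefore positive on a whole piece with probability at least $1/6$. By induction, no $F_l$ vanishes on any of these segments, except with probability at most $4LM^2(k+1)^L(5/6)^{\min_{1\le i\le L}k_i}$.

By (K1), channel $j$ of layer $l$ changes sign on some segment. Almost surely its zero lies inside an affine piece of $F_{l-1}$, and no other channel has zero pre-activation there. A small second difference of $F_l$ at this point is a nonzero multiple of the $j$-th coordinate vector. The values of $F_l$ therefore span $\mathbb R^{k_l}$. Choose a basis and perturb its pixels to rational ones. Level $0$ is immediate.

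*The margin.* Given the lower layers, the response to a candidate is Gaussian with standard deviation in $[4^{-L-1},1]$. Responses of different channels, or at different corners, are conditionally independent.

Each quantity in (M1) is thus below $\epsilon$ with probability at most $4^{L+1}\epsilon$. The same bound holds for (M2): condition on all responses except $\alpha'_i$, and use $\mathbb E|\alpha_i|\le1$. There are $O(M^2k^2L)$ such quantities over all candidates, and (M3) does not apply. This gives the bound on $\delta$.

Taking $C_1$ and then $C$ large makes the total failure probability at most $1/(kL)$. ∎

The validity of a one-pixel key depends only on the four corner taps of each filter. It survives arbitrary changes to the other five taps, the biases and the head. Theorem 2 therefore applies to many teachers far outside the lazy regime.

### 6.2 The separation

**Theorem 3 (Query gap).** *Fix $\psi$ and $\varepsilon\in(0,3/4)$. Consider bias-free networks with one output, hidden widths $4^L$, and $k_0=\lceil CL^3\rceil$ input channels, where $C$ is a large absolute constant. With probability tending to one as $L\to\infty$, a He initialization $\theta_0$ lies in an open box $U$ of parameters with both of the following properties.*

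1. *There is a set $I$ of at least $(3/4-\varepsilon)p$ weights such that, with probability $1-o(1)$ over $N\le\exp(p^{\gamma\varepsilon/5})$ white-noise queries, the answers, as a function of $\theta_T\in U$, do not depend on the weights in $I$.*
2. *An adversary who knows $\theta_0$ recovers almost every $\theta_T\in U$, up to permutation and rescaling, with $O(p\log^3p)$ chosen queries. Once a key has been found offline, the running time is polynomial in $p$.*

*Proof.* Here $k=4^L$ for large $L$, and $p=(9+o(1))Lk^2$.

*Part 1.* Apply Theorem 1 at every level $l\ge\varepsilon L$. By Markov's and Hoeffding's inequalities, with probability $1-o(1)$ a fraction $1/2-o(1)$ of the channels of each corresponding layer is silent.

Let $I$ consist of the weights entering or leaving these channels. Between two consecutive such layers, $I$ contains a fraction $3/4-o(1)$ of the weights. Hence $|I|\ge(3/4-\varepsilon)p$ for large $L$.

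As $U$ shrinks to $\theta_0$, the event $\sup_{\theta\in U}u^{l+1}_j(v;\theta)\ge0$ decreases to the event $u^{l+1}_j(v;\theta_0)\ge0$. For small enough $U$, it has probability below $\exp(-2^{\gamma\varepsilon L})$ for each of these silent channels.

The probability that one of them fires, for some $\theta\in U$, at some position of some query is at most

$$N\,n_0^2\,k\,(L+1)\exp(-2^{\gamma\varepsilon L})=o(1).$$

If none fires, the answers equal those of the network with these channels deleted.

*Part 2.* Proposition 1 gives a key with $\log(1/\delta)=O(L^3)$. With probability $1-o(1)$ we also have $\log\Lambda=O(L^2)$. Shrink $U$ so that the key stays valid, the margin stays above $\delta/2$, and the bound on $\Lambda$ persists. Theorem 2 then applies with $\log A=O(L^3)=O(\log^3p)$. ∎

The weights in $I$ are not redundant. By Corollary 1, only $d=o(p)$ directions leave the function unchanged to first order. Yet the white-noise answers depend on at most $(1/4+\varepsilon)p$ coordinates, even when $N/p$ is superpolynomial. The budget law observed in [1] for fully connected networks therefore fails for this family.

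## 7 Discussion

**Why white noise fails.** White noise has the same statistics in every region of every image, and repeated pooling retains little besides those statistics. Deep layers receive nearly the same patch from every query. A channel that is negative on that patch almost never reveals its weights. Stamps avoid this because they concentrate the input in places that reach a chosen unit through a single tap.

**Practical implications.** A model that resists white-noise distillation has not been shown to resist data-free extraction. By Theorem 3, the same network can hide most of its weights from the first and give up all of them to the second. A public checkpoint also helps the adversary in two ways: it is a starting point for the student, and it is a source of queries.

**Limitations.**

- Theorem 1 concerns random initializations. We prove no corresponding statement for pre-trained bases. The constant $\gamma$ is very small, so the theorem gives no numerical prediction for the two-stage experiments of [1].
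- The attack uses exact answers and inputs whose dynamic range is $O(L\log A)$ bits. We have not analyzed rounding or output noise, and we report no experiments.
- The proofs use unpadded convolutions, one convolution per pooling stage, and a final 3×3 feature map. Padding, residual connections and normalization layers are not covered.
- Theorem 2 assumes that the key remains valid for the teacher. We prove that keys exist for random bases with polylogarithmically many input channels, by a search over quasi-polynomially many candidates. We do not prove their existence for grayscale or RGB checkpoints.
- The neighborhoods in Corollary 1 and Theorem 3 are not quantified, and neither is the convergence rate in Corollary 1.

## 8 Conclusion

In wide random max-pooled networks, white noise leaves about half of the deep channels silent for a stretched-exponential number of queries. Generic networks of the same architecture can be extracted exactly, at any depth, from exact outputs and a valid key. With polylogarithmically many input channels, the shared random initialization supplies that key. In this setting, convolution with pooling defeats white-noise distillation but does not close the data-free channel.
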